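# Instance-Optimal Offline Learning of Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately an equilibrium of a *given* two-player zero-sum Markov game can be learned from a *given* offline dataset. Call a second game a neighbor of the true one if, at every state, each $k\times l$ block of joint actions carries only $\widetilde O(k+l)$ units of information for telling the two apart. We propose an algorithm, VI-Boost-Game, whose duality gap is at most the oscillation of the game value over these neighbors. The bound holds at every sample size and needs no coverage, uniqueness or gap condition.

Up to logarithmic factors, the bound is locally minimax optimal in two senses. For every game, it is optimal among methods that output Bellman certificates, as pessimistic value iteration does. Among all methods, it is optimal for finite-horizon games whose nearby equilibria are mixed, and for discounted games under a further recurrence condition. The bound implies the known minimax rate, and it improves on the minimax-optimal algorithm of Yan et al. (2022) by a polynomial factor on some games.

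**Keywords:** zero-sum Markov games, offline RL, instance optimality, local minimax risk, boosting

## 1 Introduction

In offline reinforcement learning (RL), policies are chosen from logged data without further interaction. For two-player zero-sum Markov games (Shapley, 1953), the worst-case theory is well understood. Cui and Du (2022a) identified unilateral coverage as the relevant condition on the data. Yan, Li, Chen and Fan (2022) then showed that a pessimistic form of value iteration, VI-LCB-Game, finds an $\varepsilon$-equilibrium from

$$\widetilde O\left(\frac{C^\star_{\mathsf{clipped}}S(A+B)}{(1-\gamma)^3\varepsilon^2}\right)\tag{1.1}$$

samples, and that this rate is minimax optimal. Here $S$ is the number of states, $A$ and $B$ are the numbers of actions, $\gamma$ is the discount factor, and $C^\star_{\mathsf{clipped}}$ measures coverage.

A minimax rate describes the hardest game in a class and may say little about the game at hand. Yan et al. (2022, Remark 2 and Appendix B.5) leave an instance-optimal theory as an open problem. As they explain, the single-agent theory relies on a unique optimal policy or a positive optimality gap, whereas equilibria are often randomized and need not be unique.

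**The difficulty with mixed equilibria.** A mixed strategy averages noise over many joint actions, so a *fixed* strategy can be evaluated far more accurately than any one payoff. Entrywise penalties ignore this gain. A strategy *chosen from the data*, however, is correlated with the noise, and a union bound over strategies gives the gain back. For example, the strategy-wise bonus of Cui and Du (2022b) carries a factor $\sqrt{A+B}$. The question is how much of the gain a learner can keep.

**An overview of main results.** We answer this question through one quantity, the oscillation $\omega_K(P)$ of the game value over a block-wise Hellinger neighborhood of the true game $P$. The radius $K$ is polylogarithmic.

- Each player can secure the value of the least favorable game in the neighborhood, although no single policy need do so in all of these games. The duality gap is therefore at most $\omega_K(P)$ (Theorem 1).
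- No method that certifies its output can do better throughout the neighborhood (Theorem 2). For mixed equilibria with bounded recurrence, no method at all can (Theorem 3). Both claims are up to logarithmic factors.
- To first order, $\omega_K(P)$ has a closed form that involves only equilibrium play, even when equilibria are not unique (Proposition 1).
- The bound implies (1.1) (Corollary 1), while VI-LCB-Game can need about $\min\{A,B\}$ times more samples (Example 1).

**Notation.** We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The mean of $f$ under a law $P$ is $Pf$, the squared Hellinger distance is $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathsf{val}$ is the value of a matrix game. For a matrix $W$, let

$$\|W\|_*=\sum_a\|W_{a,\cdot}\|_2+\sum_b\|W_{\cdot,b}\|_2 .$$

The symbols $c$, $C$ and $\lesssim$ refer to universal constants.

## 2 Problem formulation

### 2.1 Preliminaries

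**Zero-sum Markov games.** Fix finite sets $\mathcal S,\mathcal A,\mathcal B$ of sizes $S,A,B$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. A game $P$ assigns to each *cell* $(s,a,b)$ a law $P_{sab}$ for the reward and next state $(r,s')$. This law is supported on a known nonempty closed set $\Omega_s\subseteq[0,1]\times\mathcal S$. The default $\Omega_s=[0,1]\times\mathcal S$ contains the model of Yan et al. (2022). Layered sets ending in a known terminal state give finite-horizon games.

**Values and equilibria.** For stationary policies $\mu$ of the max-player and $\nu$ of the min-player, let $V_P^{\mu,\nu}$ be the discounted value and $d_P^{\mu,\nu}$ the normalized discounted occupancy measure started from $\rho$. A star in place of a policy denotes a best response, and $V(\rho)=\sum_s\rho(s)V(s)$.

Put $f_V(r,s')=r+\gamma V(s')$. The game value $V_P^\star$ is the unique solution of

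$$V(s)=\mathsf{val}\big[(P_{sab}f_V)_{a,b}\big],\qquad s\in\mathcal S .$$

An equilibrium policy is one that is optimal in each of these *stage games*. The duality gap of $(\mu,\nu)$ is $V_P^{\star,\nu}(\rho)-V_P^{\mu,\star}(\rho)$.

**Bellman certificates.** We call $(\mu,\nu,V^-,V^+)$ a *certificate for $P$* if, for all $s,a,b$,

$$V^-(s)\le\sum_{a'}\mu(a'|s)P_{sa'b}f_{V^-},\qquad V^+(s)\ge\sum_{b'}\nu(b'|s)P_{sab'}f_{V^+}.\tag{2.1}$$

Iterating (2.1) gives $V^-\le V_P^{\mu,\star}\le V_P^\star\le V_P^{\star,\nu}\le V^+$. Hence the *width* $V^+(\rho)-V^-(\rho)$ bounds the duality gap. The output of VI-LCB-Game is a certificate with high probability.

### 2.2 Offline dataset and local neighborhood

The dataset contains $N(s,a,b)\ge0$ independent draws from each $P_{sab}$, and $N\ge1$ draws in total. The counts are arbitrary. If cells are sampled i.i.d. from a distribution $d_{\mathsf b}$, we condition on the counts. Let $n(s,a,b)=\lfloor N(s,a,b)/4\rfloor$.

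**Definition 1.** For $K\ge1$, the neighborhood $\mathcal U_K(P)$ consists of the games $Q$ such that

$$\sum_{a\in I,\,b\in J}n(s,a,b)\,\mathsf h^2(P_{sab},Q_{sab})\le K(|I|+|J|)\quad\text{for all }s,\ I\subseteq\mathcal A,\ J\subseteq\mathcal B.\tag{2.2}$$

Its oscillation is

$$\omega_K(P)=\sup_{Q\in\mathcal U_K(P)}V_Q^\star(\rho)-\inf_{Q\in\mathcal U_K(P)}V_Q^\star(\rho).$$

Entrywise confidence intervals correspond to the larger budget $K|I||J|$. Definition 1 thus replaces "$AB$" by "$A+B$" inside every subgame.

## 3 Algorithm and main theory

### 3.1 Algorithm design

Fix a failure probability $\delta\in(0,1)$ and a tolerance $\varepsilon_0\in(0,1]$. For a large constant $c_0$, set

$$H=\frac2{1-\gamma},\quad M=\Big\lceil\frac{4SABNH}{\varepsilon_0}\Big\rceil,\quad \iota=\log\frac M\delta,\quad T=M^3,\quad p=\lceil4\log_2M\rceil,$$

$$\kappa_0=c_0\iota^3,\qquad \kappa=24p\kappa_0,\qquad \lambda_0=\frac1{\kappa M^2}.$$

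We describe the max-player's computation. The min-player's is obtained by exchanging the players and replacing $r$ by $1-r$.

**Pessimistic payoff estimates.** Split the samples of each cell into two halves, each made of $n=n(s,a,b)$ pairs. Given $s$ and $V$, let $\ell_s(V)=\min_{\Omega_s}f_V$ and $X=f_V-\ell_s(V)\ge0$. Let $(X_k,X_k')$ be the values of $X$ on the $k$-th pair of half $j\in\{1,2\}$. For $w\ge0$ and $\lambda>0$, define

$$\widehat\phi^{\,j}_{ab}(w,\lambda)=\lambda\sum_{k=1}^n g\Big(\frac{wX_k}{n\lambda}\wedge1,\ \frac{wX_k'}{n\lambda}\wedge1\Big),\qquad g(z,z')=\frac{z+z'}2-\frac{(z-z')^2}4 .$$

This is a truncated, variance-penalized estimate of $wP_{sab}X$. It equals zero if $n=0$.

**Stage 1: the value.** Give each row a multiplier $\alpha_a\ge\lambda_0$ and each column a multiplier $\beta_b\ge\lambda_0$. Write $\Lambda=\sum_a\alpha_a+\sum_b\beta_b$, and define

$$\widehat{\mathcal T}V(s)=\ell_s(V)+\inf_{\nu\in\Delta(\mathcal B)}\ \max_{\mu\in\Delta(\mathcal A),\,\alpha,\,\beta}\Big\{\sum_{a,b}\widehat\phi^{\,1}_{ab}(\mu_a\nu_b,\alpha_a\wedge\beta_b)-\kappa\Lambda\Big\}.\tag{3.1}$$

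The infimum is on the outside, so the maximizing $\mu$ depends on $\nu$. This stage therefore gives a value but no policy.

**Stage 2: the policy.** Boosting combines the responses to many $\nu$ into one policy. The second half of the data checks each column, and it affects the iterates only through a slowly changing integer.

> **Algorithm 1 (VI-Boost-Game, max-player).**
>
> Let $V$ be the fixed point of $\widehat{\mathcal T}$. At each state $s$, set $v=V(s)-\ell_s(V)$ and $U_b=U_b'=p$ for all $b$. For $t=1,\dots,T$:
>
> 1. Set $k_b=\lfloor p\log_2U_b'\rfloor$, and define $\nu\in\Delta(\mathcal B)$ by $\nu_b\propto2^{k_b}/U_b^{p+2}$.
> 2. By a fixed rule that does not read the second half, find $(\mu,\alpha,\beta)$ such that
> $$y_b:=\frac1{\nu_b}\sum_a\widehat\phi^{\,1}_{ab}(\mu_a\nu_b,\alpha_a\wedge\beta_b)-v\ \ge0\quad\forall b,\qquad \sum_b\nu_by_b\ge\kappa\Lambda.\tag{3.2}$$
> 3. Set $L_b=\nu_b^{-1}\big(\sum_a\widehat\phi^{\,2}_{ab}(\mu_a\nu_b,2\beta_b)-2\kappa_0\beta_b\big)_+$ and $z_b=(v+y_b-L_b)_+$.
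> 4. Add $y_b/H$ to $U_b$ and $(y_b+z_b)/H$ to $U_b'$.
>
> **Output** $V^-=V-\varepsilon_0/2$, and let $\widehat\mu(\cdot|s)$ be the average of the $T$ vectors $\mu$.

### 3.2 Theoretical guarantees

Our main result is proved in Appendix B.

**Theorem 1.** *Let $K=16\kappa=O(\iota^4)$. For every game $P$ and all counts, the following holds with probability at least $1-\delta$. The output $(\widehat\mu,\widehat\nu,V^-,V^+)$ is a certificate for $P$, and there are games $Q^-,Q^+\in\mathcal U_K(P)$ with*

$$V^\star_{Q^-}-\varepsilon_0\le V^-\le V_P^{\widehat\mu,\star}\le V_P^{\star,\widehat\nu}\le V^+\le V^\star_{Q^+}+\varepsilon_0$$

*at every state. In particular, the width and the duality gap are at most $\omega_K(P)+2\varepsilon_0$.*

**Remark 1.** The max-player secures $\inf_Q\max_\mu V_Q^{\mu,\star}$. Robust planning over the same set certifies only $\max_\mu\inf_QV_Q^{\mu,\star}$, which is no better than entrywise pessimism. Indeed, a best response to a fixed $\mu$ uses one column per state, and (2.2) allows a budget $K$ in every cell of that column.

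**Remark 2.** Problem (3.2) is convex, but the infimum in (3.1) is not. For finite-horizon games Stage 1 can be dropped, and Theorem 1 is attained by solving polynomially many convex programs of polynomial size (Appendix B.7). We make no computational claim for games with cycles.

We turn to lower bounds, which are proved in Appendix C. The algorithm ignores cells with one, two or three samples, so we assume here that no count takes these values. Put $L(\omega)=\log\frac{30}{(1-\gamma)^2\omega}$.

**Theorem 2.** *Let $P$ be any game, let $K\ge1$ and $\omega=\omega_K(P)>0$, and let $\delta\le(2S(A+B))^{-2}$. Suppose that, under each $Q\in\mathcal U_K(P)$, a procedure returns a certificate for $Q$ of width at most $\varepsilon$ with probability at least $1-\delta$. Then*

$$\varepsilon\ge\frac{c\,\omega}{\sqrt K\,L(\omega)}.$$

The procedure may know $P$. So the width of Algorithm 1 at $P$ is within a factor $O(\iota^3)$, plus $O(\varepsilon_0)$, of the best width that a method tailored to $\mathcal U_K(P)$ can guarantee. Conversely, by the triangle inequality, Algorithm 1 guarantees width $\omega_{4K}(P)+2\varepsilon_0$ throughout $\mathcal U_K(P)$.

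Without certificates some condition is needed, because a game with no choices has zero duality gap. Fix $\mathcal S_0\subseteq\mathcal S$. Let $\mathcal U'$ consist of the games in $\mathcal U_K(P)$ that agree with $P$ outside $\mathcal S_0$, and let $\omega'$ be its oscillation. If $\mathcal S_0$ contains every state with more than one possible outcome, then $\omega'=\omega_K(P)$.

**Assumption 1.** Every $Q\in\mathcal U'$ satisfies the following.

- (Mixing) Some equilibrium gives every action probability at most $1-\eta$ at the states of $\mathcal S_0$.
- (Recurrence) Changing a stationary policy pair at one state $s\in\mathcal S_0$ changes the expected discounted number of visits to $s$, started from $s$, by a factor of at most $R$.

One can take $R=1$ in finite-horizon games, and $R=1/(1-\gamma)$ in any game. Suppose no stage game of $P$ in $\mathcal S_0$ has a pure optimal strategy. Then, by compactness, mixing holds with a fixed $\eta>0$ once $\min n/K$ is large. Uniqueness is not required.

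Let $\mathfrak R(\mathcal U)$ be the minimax expected duality gap over a class $\mathcal U$, among all estimators that return stationary policies.

**Theorem 3.** *Let $K\ge1$.*

*(a) Under Assumption 1,*

$$\mathfrak R(\mathcal U_K(P))\ge\frac{c\,(\eta/R)^2\,\omega'}{\sqrt K\log(4SAB)\,L(\omega')}.$$

*(b) Let $P$ be any game and $\omega=\omega_K(P)$. Form $P^{(2)}$ by giving every action an identical twin, so that each copy of a cell has the original law and count. Then $\omega_K(P^{(2)})\le\omega$ and*

$$\mathfrak R(\mathcal U_{4K}(P^{(2)}))\ge\frac{c\,\omega}{\sqrt K\log(4SAB)\,L(\omega)}.$$

We next make the oscillation explicit. The remaining proofs are in Appendix D. Define

$$\Gamma_Q(\mu,\nu)=\frac1{1-\gamma}\sum_sd_Q^{\mu,\nu}(s)\|W_s\|_*,\qquad W_s(a,b)=\mu(a|s)\nu(b|s)\sqrt{\frac{\mathsf{Var}_{Q_{sab}}(f_{V_Q^\star})}{n(s,a,b)}},$$

with $\Gamma_Q=\infty$ if a cell with $n=0$ has positive occupancy.

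**Proposition 1.** *(a) We always have $\omega_K(P)\le9\sqrt K\sup\Gamma_Q(\mu,\nu)$, where the supremum is over $Q\in\mathcal U_K(P)$ and equilibria $(\mu,\nu)$ of $Q$.*

*(b) Fix $P$, and let $N\to\infty$ with $K=o(N)$ and $\min n/N$ bounded away from zero. With $\mu,\nu$ ranging over the equilibrium policies of $P$, put*

$$\Gamma^\star=\max_\mu\min_\nu\Gamma_P(\mu,\nu)+\max_\nu\min_\mu\Gamma_P(\mu,\nu).$$

*Then $\sqrt K\,\Gamma^\star\le\omega_K(P)\le3\sqrt K\,\Gamma^\star$, up to additive terms $o(\sqrt{K/N})$.*

Recall that $C^\star_{\mathsf{clipped}}$ is the least $C$ such that $d\wedge\frac1{S(A+B)}\le Cd_{\mathsf b}$ for the occupancy $d$ of every unilateral deviation from a fixed equilibrium $(\mu^\star,\nu^\star)$.

**Corollary 1.** *Let $K$ be as in Theorem 1.*

*(a) Suppose cells are drawn i.i.d. from $d_{\mathsf b}$, and let $\chi=KC^\star_{\mathsf{clipped}}S(A+B)/N$. With probability at least $1-\delta$,*

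$$\omega_K(P)\lesssim\sqrt{\frac{\chi}{(1-\gamma)^3}}+\frac{\chi}{(1-\gamma)^2}.$$

*Hence Algorithm 1 attains (1.1) for all $\varepsilon\le1/(1-\gamma)$.*

*(b) Suppose $d_Q^{\mu,\nu}\le C_{\mathsf{on}}\,n/N$ for every equilibrium $(\mu,\nu)$ of every $Q\in\mathcal U_K(P)$. Then*

$$\omega_K(P)\lesssim\sqrt{\frac{KC_{\mathsf{on}}S(A+B)}{(1-\gamma)^3N}}.$$

Part (b) replaces coverage of all unilateral deviations by coverage of the equilibrium paths of nearby games.

**Example 1.** There are three-state games with $A=B=m$, $\gamma=1/2$ and counts within a factor of four of each other that have the following property. For $m^8\lesssim N\le m^{O(1)}$, with high probability, VI-LCB-Game has duality gap $\Omega(m/\sqrt N)$ and Algorithm 1 has gap $\widetilde O(\sqrt{m/N})$.

## 4 Related works

**Offline Markov games.** The closest work is Yan et al. (2022), whose question we address and whose argument we adapt for Corollary 1(a). Their algorithm is faster than ours and has fewer logarithmic factors. Cui and Du (2022b) introduced bonuses that average noise across joint actions, at the price of a covering number for strategies. Zhang, Bai and Jiang (2023) relax unilateral coverage under function approximation, and Chen et al. (2026) obtain fast rates for KL-regularized games. None of these works gives local minimax guarantees.

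**Instance optimality.** Moduli of continuity and local minimax risks go back to Donoho and Liu (1991) and Cai and Low (2015). Khamaru et al. (2021) treat single-agent value estimation with a generative model. Yin and Wang (2021) give instance-dependent bounds for offline single-agent RL, and Xiao et al. (2021) study the limits of instance-wise optimality in bandits. For matrix games with adaptive sampling, see Maiti, Jamieson and Ratliff (2023) and Jiang and Zhang (2026). Foster et al. (2023) show that, for convex classes in interactive learning, the cost can depend on the number of deviations instead of the number of models. Theorem 1 is similar in spirit.

**Techniques.** The leave-one-state-out argument comes from Agarwal, Kakade and Yang (2020), and Yan et al. (2022) applied it to games. Our payoff estimates combine truncation (Catoni, 2012) with variance penalization (Maurer and Pontil, 2009). Stage 2 draws on boosting (Freund and Schapire, 1999), width-independent packing and covering (Young, 2001), and description-length bounds for holdout reuse (Dwork et al., 2015; Blum and Hardt, 2015). We apply the last of these separately to each column. Theorem 3 uses a hypercube prior, as in Assouad's lemma.

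## 5 Discussion

The accuracy with which an equilibrium can be certified offline equals, up to logarithmic factors, the oscillation of the value over the neighborhood (2.2). For mixed equilibria with bounded recurrence, the same quantity governs the duality gap itself.

Two questions remain. At states with pure optimal actions, estimation errors can cancel without affecting any decision, and we have not determined the uncertified local risk there. It is also open whether Theorem 1 can be attained in polynomial time for games with cycles.

## A Preliminary facts

The Bellman equations give, for any $V$ and any games $P,Q$,

$$V_P^{\mu,\nu}(\rho)-V(\rho)=\frac1{1-\gamma}\sum_{s,a,b}d_P^{\mu,\nu}(s,a,b)\big[P_{sab}f_V-V(s)\big],\tag{A.1}$$

$$\|V_P^\star-V_Q^\star\|_\infty\le(1-\gamma)^{-2}\max_{s,a,b}\mathsf{TV}(P_{sab},Q_{sab}).\tag{A.2}$$

Let $Q^0,Q^1$ be laws with densities $q^0,q^1$ and Hellinger distance $\mathsf h$. Put $q^t=(1-t)q^0+tq^1$. Then

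$$\int\frac{(q^1-q^0)^2}{q^t}\le\frac{\mathsf h^2}{t(1-t)},\tag{A.3}$$

$$|Q^1f-Q^0f|\le2\mathsf h\sqrt{\mathsf{Var}_{Q^0}f}+\mathsf h^2(\sup f-\inf f).\tag{A.4}$$

The first follows from $(\sqrt{q^0}+\sqrt{q^1})^2\le q^t/(t(1-t))$. For the second, center $f$ and write $q^1-q^0=2\sqrt{q^0}(\sqrt{q^1}-\sqrt{q^0})+(\sqrt{q^1}-\sqrt{q^0})^2$.

**Lemma 1.** *Suppose $h_{ab}\ge0$ and $\sum_{I\times J}h_{ab}\le K(|I|+|J|)$ for all $I,J$. Then the entries can be split into two classes, so that the first sums to at most $2K$ in each row and the second sums to at most $2K$ in each column. Consequently $\sum_{a,b}W_{ab}\sqrt{h_{ab}}\le\sqrt{2K}\|W\|_*$.*

*Proof.* In any nonempty block, the $|I|+|J|$ row and column sums total at most $2K(|I|+|J|)$. So one of them is at most $2K$. Assign that row or column to its class, delete it, and repeat. The last claim follows by Cauchy–Schwarz in each row and column. ∎

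We also use the theorem of Mills (1956). It states that the directional derivative of $\mathsf{val}$ at a matrix $G$ in direction $E$ is $\max_\mu\min_\nu\mu^\top E\nu$, where $\mu,\nu$ range over the optimal strategies of $G$. Since $\mathsf{val}$ is Lipschitz, this expansion is uniform over bounded sets of directions.

## B Proof of Theorem 1

By symmetry, it suffices to treat the max-player with failure probability $\delta/2$. Steps 1–3 compare $V$ with the value of a neighboring game. Steps 4–6 show that $\widehat\mu$ secures it.

### B.1 Step 1: properties of the operator

On $[0,1]^2$, the function $g$ is concave and vanishes at the origin. Its partial derivatives are nonnegative and sum to one. Therefore:

- $\widehat\phi^{\,j}_{ab}$ is concave, positively homogeneous and nondecreasing in $(w,\lambda)$, and it lies in $[0,w\max X]$.
- It is nondecreasing in $X$, and adding a constant $x\ge0$ to $X$ raises it by at most $wx$.

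Suppose $V\le V'$, and let $x=\ell_s(V')-\ell_s(V)\ge0$. The associated functions satisfy $X\le X'+x$, so $\widehat{\mathcal T}V\le\widehat{\mathcal T}V'$. Also $\widehat{\mathcal T}(V+x\mathbf 1)=\widehat{\mathcal T}V+\gamma x\mathbf 1$ for every $x$. Hence $\widehat{\mathcal T}$ is a $\gamma$-contraction in $\ell_\infty$.

Since $\kappa(A+B)\lambda_0\le1/(4M)$, the infimum in (3.1) lies in $[-1,\max X]$. Thus $\widehat{\mathcal T}$ preserves the cube $[-H/2,H/2]^S$, and on this cube $0\le X\le H-1$.

### B.2 Step 2: concentration on all blocks

Define

$$\phi_{ab}(w,\lambda)=\inf_Q\big\{wQX+\lambda n\,\mathsf h^2(P_{sab},Q)\big\},$$

where $Q$ ranges over laws on $\Omega_s$. Put

$$\Xi^1_{ab}=\frac{\phi_{ab}(w,\lambda/8)-\widehat\phi^{\,1}_{ab}(w,\lambda)}\lambda,\quad \Xi^2_{ab}=\frac{\widehat\phi^{\,1}_{ab}(w,\lambda)-\widehat\phi^{\,2}_{ab}(w,2\lambda)}\lambda,\quad \Xi^3_{ab}=\frac{\widehat\phi^{\,2}_{ab}(w,\lambda)-wP_{sab}X}\lambda .$$

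**Lemma 2.** *For fixed $V,w,\lambda$ and $i=1,2,3$, we have $\mathbb E\exp(\Xi^i_{ab}/32)\le1$.*

*Proof.* If $n=0$, then $\Xi^i_{ab}\le0$. Otherwise let $Y=wX/(n\lambda)$ and $Z=Y\wedge1$, and let $\bar z$ and $\sigma^2$ be the mean and variance of $Z$ under $P_{sab}$.

Tilt $P_{sab}$ by the density $1-(Z-\bar z)$. This lowers the mean of $Z$ by $\sigma^2$ at squared Hellinger distance at most $\sigma^2$. Next move the resulting mass $x$ of $\{Y>1\}$ to a point where $X=0$. The final law $Q$ satisfies $QY=\bar z-\sigma^2-x$ and $\mathsf h^2(P_{sab},Q)\le2\sigma^2+4x$. Hence

$$\phi_{ab}(w,\lambda/8)/\lambda\le n\big(\bar z-\tfrac34\sigma^2\big).$$

Let $Z_1,\dots,Z_4$ be independent copies of $Z$. By the last display and the monotonicity of $g$, each $\Xi^i_{ab}$ is at most a sum of $n$ independent copies of $\xi_i$, where

$$\xi_1=\bar z-\tfrac34\sigma^2-g(Z_1,Z_2),\qquad \xi_2=g(Z_1,Z_2)-2g\big(\tfrac{Z_3}2,\tfrac{Z_4}2\big),\qquad \xi_3=g(Z_3,Z_4)-\bar z .$$

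Both $g(z,z')$ and $2g(z/2,z'/2)$ lie between $z$ and $z'$. So the corresponding variables are within $\sqrt2\sigma$ of $\bar z$ in $L^2$. Their means are $\bar z-\sigma^2/2$ and $\bar z-\sigma^2/4$. It follows that $|\xi_i|\le1$, $\mathbb E\xi_i\le-\sigma^2/4$ and $\mathbb E\xi_i^2\le8\sigma^2$. Now apply $e^x\le1+x+x^2$ with $x=\xi_i/32$. ∎

**Lemma 3.** *With probability at least $1-\delta/4$, the following holds at the fixed point $V$. For all $s$, all $J_0\subseteq\mathcal B$, all $\mu,\nu$, and all $\alpha_a,\beta_b\in[\lambda_0,H]$,*

$$\sum_{a\in\mathcal A,\,b\in J_0}(\alpha_a\wedge\beta_b)\,\Xi^i_{ab}\le\kappa_0\Lambda,\qquad i=1,2,\tag{B.1}$$

*where $\Xi^i_{ab}$ is evaluated at $w=\mu_a\nu_b$ and $\lambda=\alpha_a\wedge\beta_b$.*

*Proof.* Fix $s$ and condition on the data of all other states. For $|x|\le H/2$, let $V^x$ be the fixed point of the map that sets coordinate $s$ to $x$ and applies $\widehat{\mathcal T}$ elsewhere. It does not depend on the data at $s$. By Step 1, it lies in the cube and is 1-Lipschitz in $x$, and $V=V^{V(s)}$.

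Fix a nonempty block $I\times J$ and let $k=|I|+|J|$. With $V^x$ in place of $V$, the sum $\sum_{I\times J}\Xi^i_{ab}$ depends on only $2k+1$ parameters: $x$, $(\mu_a,\alpha_a)_{a\in I}$ and $(\nu_b,\beta_b)_{b\in J}$. Each $\Xi^i_{ab}$ is 2-Lipschitz in the function $wX/\lambda$ under the supremum norm. So a grid of $(\kappa M)^{Ck}$ parameter values approximates the sum to within 1.

By Lemma 2 and independence, the sum at a grid point exceeds $\kappa_0k-1$ with probability at most $e^{-(\kappa_0k-1)/32}$. There are at most $M^k$ blocks with $|I|+|J|=k$. For large $c_0$, a union bound shows that, with probability at least $1-\delta/4$,

$$\sum_{I\times J}\Xi^i_{ab}\le\kappa_0(|I|+|J|)$$

for all states, blocks and parameters. Apply this to $I=\{a:\alpha_a>u\}$ and $J=\{b\in J_0:\beta_b>u\}$, and integrate over $u>0$. ∎

We work on this event in Steps 3 and 5.

### B.3 Step 3: comparison with a neighboring game

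Fix $s,\mu,\nu$. Let $F(\mu,\nu)$ be the infimum of $\sum_{a,b}\mu_a\nu_bQ_{sab}X$ subject to (2.2). This is a convex problem with one constraint for each nonempty block, and $P$ is strictly feasible. Let $\eta_{IJ}\ge0$ be its Lagrange multipliers, and put

$$\alpha_a'=\sum_{I\ni a,\,J}\eta_{IJ},\qquad \beta_b'=\sum_{I,\,J\ni b}\eta_{IJ},\qquad \Lambda'=\sum_a\alpha'_a+\sum_b\beta'_b .$$

The total multiplier of cell $(a,b)$ is at most $\alpha_a'\wedge\beta_b'$. Strong duality therefore gives

$$0\le F(\mu,\nu)\le\sum_{a,b}\phi_{ab}(\mu_a\nu_b,\alpha_a'\wedge\beta_b')-K\Lambda'.$$

In particular $\Lambda'\le H/K$, so $\alpha=8\alpha'+\lambda_0$ and $\beta=8\beta'+\lambda_0$ have entries in $[\lambda_0,H]$. For this choice, (B.1) with $i=1$ and $K=16\kappa$ give

$$\sum_{a,b}\widehat\phi^{\,1}_{ab}(\mu_a\nu_b,\alpha_a\wedge\beta_b)-\kappa\Lambda\ \ge\ \sum_{a,b}\phi_{ab}(\mu_a\nu_b,\alpha_a'\wedge\beta_b')-2\kappa\Lambda\ \ge\ F(\mu,\nu)-\frac1{2M}.$$

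The matrices $(Q_{sab}X)_{a,b}$ allowed by (2.2) form a bounded convex set. For each $\nu$, the minimax theorem lets us exchange $\max_\mu$ with $\inf_Q$. Hence

$$\inf_\nu\max_\mu F(\mu,\nu)=\inf_Q\mathsf{val}[(Q_{sab}X)_{a,b}].$$

Choose a near-minimizer at each state. This defines $Q^-\in\mathcal U_K(P)$ with $V(s)\ge\mathsf{val}[(Q^-_{sab}f_V)_{a,b}]-1/M$ for all $s$. Iterating gives $V\ge V_{Q^-}^\star-H/(2M)$, and therefore $V^-\ge V^\star_{Q^-}-\varepsilon_0$.

### B.4 Step 4: feasibility of (3.2)

Fix any $\nu$ with positive entries. By Step 1, the functions $y_b$ and $\sum_b\nu_by_b-\kappa\Lambda$ are continuous and concave in $(\mu,\alpha,\beta)$. The last one tends to $-\infty$ as $\Lambda\to\infty$, so their minimum attains its supremum. By the minimax theorem, it suffices to make each convex combination of these functions nonnegative.

Such a combination has the form $\sum_b\tilde\nu_by_b-x\kappa\Lambda$, where $x\in[0,1]$, $\tilde\nu\in\Delta(\mathcal B)$ and $\tilde\nu\ge x\nu$. Let

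$$x'=1\wedge\min\{\tilde\nu_b/\nu_b:\tilde\nu_b>0\},$$

so that $x'>0$ and $x'\ge x$. Let $(\mu,\tilde\alpha,\tilde\beta)$ attain the maximum in (3.1) for $\tilde\nu$, and take $(\alpha,\beta)=(\tilde\alpha,\tilde\beta)/x'$. Homogeneity and monotonicity give

$$\sum_b\tilde\nu_by_b-x\kappa\Lambda\ \ge\ \sum_{a,b}\widehat\phi^{\,1}_{ab}(\mu_a\tilde\nu_b,\tilde\alpha_a\wedge\tilde\beta_b)-\kappa\tilde\Lambda-v\ \ge0 ,$$

because $v$ is the infimum in (3.1).

### B.5 Step 5: a potential argument

In every round, $y_b,z_b\in[0,H]$ and $\kappa\Lambda\le H$. Apply (B.1) with $i=2$ and $J_0=\{b:z_b>0\}$. Since $\widehat\phi^{\,2}_{ab}$ is nondecreasing in $\lambda$, we obtain

$$\sum_b\nu_bz_b\le\kappa_0\Lambda+2\kappa_0\sum_b\beta_b\le3\kappa_0\Lambda\le\frac1{8p}\sum_b\nu_by_b .\tag{B.2}$$

Let $\Phi_b=(U_b')^p/U_b^{p+1}$. Since $U'_b\ge U_b\ge p$, one round multiplies $\Phi_b$ by at most

$$\Big(1+\frac{z_b}{HU_b}\Big)^p\Big(1+\frac{y_b}{HU_b}\Big)^{-1}\le1+\frac{2pz_b-y_b/2}{HU_b}.$$

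The ratio $\Phi_b/U_b$ lies between $2^{k_b}/U_b^{p+2}$ and twice that number. So the change in $\sum_b\Phi_b$ is at most a positive multiple of $\sum_b\nu_b(4pz_b-y_b/2)$. This is nonpositive by (B.2).

At the end, therefore, $\Phi_b\le B/p$. It follows that $(U_b'/U_b)^p\le B(1+T)\le2^p$, and so $U_b'\le2U_b$. Writing superscripts for rounds, this means

$$\frac1T\sum_{t=1}^T(y_b^t-z_b^t)\ge-\frac{Hp}T\qquad\text{for every }b.\tag{B.3}$$

### B.6 Step 6: validity of the reused holdout

Fix $(s,b)$ and condition on all data except the second half of the cells $(s,\cdot,b)$. These remaining samples affect the iterates $(\nu^t,\mu^t,\beta^t)$ only through the integers $k_b^1\le\dots\le k_b^T$. Because $1\le U_b'\le p+2T\le2^p$, the integers lie in $\{0,\dots,p^2\}$. So there are at most $(T+1)^{p^2}$ possible sequences.

For each such sequence, run the algorithm with that sequence substituted for $(k_b^t)$. The resulting iterates do not depend on the remaining samples. Apply Lemma 2 to round $t$ of this run, with $w=\mu_a^t\nu_b^t$ and $\lambda=2\beta_b^t$. Except with probability $e^{-\kappa_0/32}$, we have $\sum_a\Xi^3_{ab}\le\kappa_0$. Since $X\ge0$, this implies

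$$L_b^t\le\sum_a\mu_a^tP_{sab}X.\tag{B.4}$$

The actual run coincides with the substituted run for its own sequence. Hence (B.4) holds in the actual run for all $s,b,t$, except with probability at most $SBT(T+1)^{p^2}e^{-\kappa_0/32}\le\delta/4$.

Finally, $L_b^t\ge v+y_b^t-z_b^t$. Averaging (B.4) over $t$ and using (B.3) gives

$$\sum_a\widehat\mu(a|s)P_{sab}f_V\ge V(s)-\frac{Hp}T\ge V(s)-\frac{(1-\gamma)\varepsilon_0}2 .$$

Thus $V^-=V-\varepsilon_0/2$ satisfies (2.1). Together with Step 3, this proves Theorem 1. ∎

### B.7 Finite-horizon games

Start from the known terminal value and process the layers backward. At state $s$, run Stage 2 for each target $v$ in a grid of mesh $1/M$ on $[-1,H]$. Keep the largest target for which all $T$ programs are feasible, and set $V(s)=\ell_s(V)+v$.

Now $X$ is independent of the data at $s$, so Lemma 3 holds without the parameter $x$. By Step 4, every target that is at most the infimum in (3.1) is accepted. Step 3 therefore loses only a further $H/(2M)\le\varepsilon_0/8$. Steps 5 and 6 apply to every accepted target, after a union bound over the grid. This proves the claim in Remark 2.

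## C Proofs of Theorems 2 and 3

### C.1 Reduction to a path of games

Let $\omega$ be the oscillation of the class in question, $\mathcal U_K(P)$ or $\mathcal U'$. Choose $Q$ in the class with $|V_Q^\star(\rho)-V_P^\star(\rho)|\ge2\omega/5$. By convexity of $\mathsf h^2$, any game whose cells are mixtures of the corresponding cells of $P$ and $Q$ is also in the class.

Apply Lemma 1 at each state, and pass from $P$ to $Q$ one class of entries at a time. One of the two moves changes the value by at least $\omega/5$. After exchanging the players if necessary and ordering the endpoints, we have games $Q^0,Q^1$ with

$$V^\star_{Q^1}(\rho)-V^\star_{Q^0}(\rho)\ge\frac\omega5,\qquad\sum_bN(s,a,b)\,\mathsf h^2(Q^0_{sab},Q^1_{sab})\le14K\quad\forall s,a.\tag{C.1}$$

Here we used $N(s,a,b)\le7n(s,a,b)$.

Let $Q^t=(1-t)Q^0+tQ^1$. Given $\zeta\in(0,1/2]$, set

$$t_0=(1-\gamma)^2\omega/30,\qquad t_{j+1}=t_j+\zeta t_j(1-t_j).$$

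Each step multiplies $t/(1-t)$ by at least $1+\zeta$, and it changes $t(1-t)$ by a factor of at most two. So $t_J\ge1-t_0$ for some $J\lesssim L(\omega)/\zeta$.

### C.2 Proof of Theorem 2

Take $\zeta=1/(3\sqrt K)$. Fix $j$ and a row $(s,a)$. Let $\widetilde Q$ agree with $Q^{t_{j+1}}$ on this row and with $Q^{t_j}$ elsewhere. By (A.3) and (C.1), the laws of the dataset satisfy

$$1+\chi^2\big(\mathbb P_{Q^{t_j}}\,\big\|\,\mathbb P_{\widetilde Q}\big)\le e^{7K\zeta^2}\le e .$$

Consider the event that the output violates the second inequality in (2.1) at row $(s,a)$ of $Q^{t_{j+1}}$. It has probability at most $\delta$ under $\widetilde Q$. By Cauchy–Schwarz, it has probability at most $\sqrt{e\delta}$ under $Q^{t_j}$.

Since $SA\sqrt{e\delta}+\delta<1$, some output avoids all of these events and is also a certificate for $Q^{t_j}$ of width at most $\varepsilon$. For this output, $V^+\ge V^\star_{Q^{t_{j+1}}}$ and $V^-\le V^\star_{Q^{t_j}}$. Thus

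$$\varepsilon\ge V^\star_{Q^{t_{j+1}}}(\rho)-V^\star_{Q^{t_j}}(\rho).$$

Sum over $j<J$ and use (A.2) at both ends of the path. This gives $J\varepsilon\ge\omega/10$. ∎

### C.3 Proof of Theorem 3

**Step 1: a family of hard instances.** For part (a), set

$$\epsilon=\frac{\eta}{80R},\qquad \tau=\frac{c_1\epsilon}{\sqrt K\log(4SAB)},\qquad \zeta=4\epsilon\tau,$$

where $c_1$ is a small constant. Fix $t$ and let $D=\tau t(1-t)(Q^1-Q^0)$, so that $|D|\le\tau Q^t$ as measures. For $x\in[-1,1]^{\mathcal S\times\mathcal A}$, define

$$Q[x]_{sab}=Q^t_{sab}+x_{sa}D_{sab},\qquad G(t,u)=\max_{\|x\|_\infty\le u}V^\star_{Q[x]}(\rho).$$

Let the true game be $Q[\theta]$, where the $\theta_{sa}$ are independent uniform signs.

Given the data, the signs remain independent. The posterior mean of $\theta_{sa}$ is $\tanh(\sum\operatorname{artanh}\varphi)$, where $\varphi=dD/dQ^t$ and the sum runs over the samples in row $(s,a)$. Each term is $O(\tau)$. Its mean and second moment are $O(Q^t\varphi^2)$, since $Q^t\varphi=0$. By (A.3) and (C.1), the quantities $Q^t\varphi^2$ total at most $4\tau^2K$ over the row.

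Bernstein's inequality and a union bound now show that, with probability at least $1/2$, all posterior means lie in $[-\epsilon,\epsilon]$. Condition on such data and on the output $(\widehat\mu,\widehat\nu)$. Below, $\mathbb E$ denotes the posterior expectation.

We use one renewal identity. Under a stationary pair, the expected discounted number of visits to $s$ is $h_s/q_s$. Here $h_s$ is the mean discount at the first visit, and $q_s$ is one minus the mean discount at the first return. The factor $h_s$ does not depend on the transitions out of $s$, and $q_s$ is a positive linear functional of them.

**Step 2: $\mathbb EV_{Q[\theta]}^{\widehat\mu,\star}(\rho)\le G(t,2\epsilon)$.** Consider the game in which the max-player chooses both $a$ and a sign, with laws $Q^t_{sab}\pm2\epsilon D_{sab}$. Let $\bar V$ be its value and $\bar\nu$ an optimal policy for the min-player. A stationary policy of the max-player in this game amounts to a policy in some $Q[x]$ with $\|x\|_\infty\le2\epsilon$. Hence $\bar V(\rho)\le G(t,2\epsilon)$.

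Put $\Delta_{sa}=\sum_b\bar\nu(b|s)D_{sab}f_{\bar V}$. Optimality of $\bar\nu$ and (A.1) give

$$V_{Q[\theta]}^{\widehat\mu,\bar\nu}(\rho)-\bar V(\rho)\le\sum_{s,a}\frac{h_s}{q_s}\,\widehat\mu(a|s)\big(\theta_{sa}\Delta_{sa}-2\epsilon|\Delta_{sa}|\big).$$

Flipping $\theta_{sa}$ leaves $h_s$ unchanged and changes $q_s$ by a factor of at most $\frac{1+\tau}{1-\tau}$. Therefore

$$\big|\mathbb E[\theta_{sa}h_s/q_s]\big|\le(\epsilon+\tau)\,\mathbb E[h_s/q_s].$$

Since $\tau\le\epsilon$, the sum has nonpositive expectation.

**Step 3: $\mathbb EV_{Q[\theta]}^{\star,\widehat\nu}(\rho)\ge G(t,8\epsilon)$.** Let $x$ attain $G(t,8\epsilon)$, and let $\mu$ be an equilibrium policy of $Q[x]$ as in Assumption 1. Then $V_{Q[x]}^{\mu,\widehat\nu}(\rho)\ge G(t,8\epsilon)$.

Go through the states of $\mathcal S_0$ one at a time. At $s$, replace $x_s$ by $\theta_s$, and replace $\mu(\cdot|s)$ by the best pure action with everything else held fixed. It suffices to show that this does not lower the expected value at $s$, conditionally on the earlier signs. The reason is that the value at $\rho$ is an affine function of the value at $s$, with slope $h_s\ge0$.

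Let $u_a(\xi)$ be the value at $s$ when $a$ is always played there and its row has parameter $\xi$. Let $q_a(\xi)$ be the corresponding $q_s$. Both $q_a$ and $q_au_a$ are affine in $\xi$, and $q_a(\xi)=q_a(0)(1+\tau_a\xi)$ with $|\tau_a|\le\tau$. Write $u_a(\pm1)=\bar u_a\pm e_a$. Then

$$u_a(\xi)=\bar u_a+\frac{\xi+\tau_a}{1+\xi\tau_a}\,e_a .$$

The value before the replacement is

$$\sum_a\pi_au_a(x_{sa})\le\sum_a\pi_a(\bar u_a+9\epsilon|e_a|),\qquad\text{where }\pi_a\propto\mu(a|s)q_a(x_{sa}).$$

Assumption 1 gives $1-\pi_a\ge\eta/R=80\epsilon$.

The value after the replacement is $\max_au_a(\theta_{sa})$. Let $\psi_a=\frac12\operatorname{sign}(e_a)(\theta_{sa}-\mathbb E\theta_{sa})\in[-1,1]$. The numbers $\pi_a\big(1+\frac12(\psi_a-\sum_{a'}\pi_{a'}\psi_{a'})\big)$ form a probability vector. Averaging against it and using independence gives

$$\mathbb E\max_au_a(\theta_{sa})\ge\sum_a\pi_a\Big(\bar u_a-\epsilon|e_a|+\frac{1-\pi_a}4|e_a|\,\mathsf{Var}(\theta_{sa})\Big)\ge\sum_a\pi_a(\bar u_a+9\epsilon|e_a|),$$

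since $\mathsf{Var}(\theta_{sa})\ge1/2$. This proves the step.

**Step 4: telescoping.** The duality gap is nonnegative. So Steps 1–3 give, for each $j$,

$$2\mathfrak R\ge G(t_j,8\epsilon)-G(t_j,2\epsilon)\ge G(t_{j+1},2\epsilon)-G(t_j,2\epsilon).$$

The second inequality holds because the games of radius $2\epsilon$ around $t_{j+1}$ are among those of radius $8\epsilon$ around $t_j$. Summing and using (A.2),

$$2J\mathfrak R\ge\frac\omega5-\frac{3t_0}{(1-\gamma)^2}=\frac\omega{10}.$$

This proves (a).

**Step 5: twins.** Duplicate the games $Q^0,Q^1$ obtained from $P$, and give each copy of a row its own sign. All resulting games lie in $\mathcal U_{4K}(P^{(2)})$, and the bound $14K$ in (C.1) doubles. Keep the function $G$ of the original game. In Steps 2 and 3, split $\bar\nu$ and $\mu$ evenly between twins. Twins then have equal $\pi_a$, so $1-\pi_a\ge1/2$ without any assumption. The same proof applies with $\epsilon=1/160$.

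It remains to compare the oscillations. Take $\widetilde Q\in\mathcal U_K(P^{(2)})$. Average twin columns evenly, and average twin rows in the proportions used by an optimal policy of the max-player. The resulting game has value at least $V^\star_{\widetilde Q}$. Each cell of $\widetilde Q$ has weight at most $1/2$ in it, so by convexity it lies in $\mathcal U_K(P)$. The symmetric argument bounds the infimum, and hence $\omega_K(P^{(2)})\le\omega_K(P)$. ∎

## D Proofs of the remaining results

### D.1 Proof of Proposition 1

(a) Let $Q\in\mathcal U_K(P)$, $Q^t=(1-t)P+tQ$ and $V_t=V^\star_{Q^t}$. By (A.2), $V_t$ is Lipschitz in $t$. At a point of differentiability, apply Mills' theorem to each stage game and solve the resulting linear system. For some equilibrium $(\mu,\nu)$ of $Q^t$, this gives

$$\dot V_t(\rho)=\frac1{1-\gamma}\sum_{s,a,b}d_{Q^t}^{\mu,\nu}(s,a,b)\,(Q-P)_{sab}f_{V_t}.$$

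Cauchy–Schwarz, (A.3) and Lemma 1 yield

$$|\dot V_t(\rho)|\le\sqrt{\frac{2K}{t(1-t)}}\ \Gamma_{Q^t}(\mu,\nu).$$

Integrate over $t$, and note that $2\sqrt2\pi<9$.

(b) Let $\epsilon=\sqrt{K/N}$ and $\sigma_{sab}^2=\mathsf{Var}_{P_{sab}}(f_{V_P^\star})/n(s,a,b)$. Let $\mathbb B$ be the set of matrices $\Delta$ with $\sum_{I\times J}\Delta_{ab}^2\le|I|+|J|$ for all blocks. By (A.4), each $Q\in\mathcal U_K(P)$ satisfies

$$(Q-P)_{sab}f_{V^\star_P}=2\sqrt K\sigma_{sab}\Delta_{sab}+O(\epsilon^2)$$

for some matrices $\Delta_s\in\mathbb B$. Conversely, every such $\Delta$ is realized up to $o(\epsilon)$ by a linear tilt. Indeed, the density $1+x(f-Pf)$ shifts the mean of $f$ by $x\mathsf{Var}f$ and has $\mathsf h^2=(1+o(1))x^2\mathsf{Var}f/4$.

Consider the game with the transitions of $P$ and rewards $2\sqrt K\sigma_{sab}\Delta_{sab}$, in which both players are restricted to equilibrium policies of $P$. By (A.2) and Mills' theorem, $V_Q^\star-V_P^\star$ solves its Bellman equation up to $o(\epsilon)$. Hence, uniformly in $Q$,

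$$V_Q^\star(\rho)-V_P^\star(\rho)=\frac{2\sqrt K}{1-\gamma}\max_\mu\min_\nu\sum_{s,a,b}d_P^{\mu,\nu}(s,a,b)\,\sigma_{sab}\Delta_{sab}+o(\epsilon),$$

and the maximum and minimum commute.

For fixed $\mu$, the measures $d_P^{\mu,\nu}$ form a compact convex set, so $\sup_\Delta$ also commutes with $\min_\nu$. Moreover,

$$\tfrac12\|W\|_*\le\max_{\Delta\in\mathbb B}\langle W,\Delta\rangle\le\sqrt2\|W\|_* .$$

The lower bound comes from normalizing the rows, or the columns, of $W$. The upper bound is Lemma 1. Thus the supremum over $Q$ contributes the first term of $\Gamma^\star$, with a factor between $\sqrt K$ and $2\sqrt{2K}$. By symmetry, the infimum contributes the second. ∎

### D.2 Proof of Corollary 1

We begin with a variance bound. Fix a policy pair. Let $d$ be its occupancy in $P$ and $V$ its value in $Q$. Put $f=f_V$ and $\mathcal E=\sum d\,|Pf-Qf|$, where sums run over cells. The flow equation for $d$ and Jensen's inequality give

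$$\sum d\,Pf^2\le\frac2{1-\gamma}+\sum_sd(s)V(s)^2\le\frac2{1-\gamma}+\sum d\,(Qf)^2 .$$

Therefore

$$\sum d\,\mathsf{Var}_Pf\le\frac{2(1+\mathcal E)}{1-\gamma}.\tag{D.1}$$

(a) By a Chernoff bound, $Nd_{\mathsf b}\le8n+C\iota$ in every cell with probability at least $1-\delta$. Then every $Q\in\mathcal U_K(P)$ has $\mathsf h^2\lesssim K/(Nd_{\mathsf b})$ in each cell.

Use the pair $(\mu^\star,\nu_0)$, where $\nu_0$ is a deterministic best response to $\mu^\star$ in $Q$. By (A.1),

$$V_P^\star(\rho)-V_Q^\star(\rho)\le\frac{\mathcal E}{1-\gamma}.$$

The occupancy $d$ is supported on at most $SA$ cells. So $\sum d/d_{\mathsf b}\le2C^\star_{\mathsf{clipped}}S(A+B)$, and hence $\sum d\,\mathsf h^2\lesssim\chi$. Now (A.4) and (D.1) give

$$\mathcal E\lesssim\sqrt{\frac{\chi(1+\mathcal E)}{1-\gamma}}+\frac\chi{1-\gamma},\qquad\text{so}\qquad \mathcal E\lesssim\sqrt{\frac\chi{1-\gamma}}+\frac\chi{1-\gamma}.$$

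The other direction is symmetric.

(b) By Cauchy–Schwarz over the $SA$ rows and the $SB$ columns,

$$\sum_sd^{\mu,\nu}_Q(s)\|W_s\|_*\le\big(\sqrt{SA}+\sqrt{SB}\big)\Big(\frac{C_{\mathsf{on}}}N\sum d_Q^{\mu,\nu}\,\mathsf{Var}_Qf_{V^\star_Q}\Big)^{1/2}.$$

Apply (D.1) with both games equal to $Q$, and then Proposition 1(a). ∎

### D.3 Proof of Example 1

The initial state has reward zero. With probability $\frac14+\frac12\mathbf 1\{a=b\}$ it leads to an absorbing state with reward one. Otherwise it leads to an absorbing state with reward zero. Since $\gamma=1/2$, the stage matrix equals these probabilities.

Let $m$ be even and large, and let $m^6\lesssim n_0\le m^{O(1)}$. At the initial state, give $4n_0$ samples to each cell in the right half of the columns. Give $n_0$ samples to every other cell of the game. Fix $\delta$ and take $\varepsilon_0=1/N$.

In any neighboring game, the stage matrix is entrywise within $O(\sqrt{K/n_0})$ of the true one. So all equilibrium probabilities at the initial state are at most $2/m$, and $\|W_s\|_*\lesssim1/\sqrt{mn_0}$ there. At the absorbing states the variances are $O(K/n_0)$, so $\|W_s\|_*\lesssim\sqrt K/n_0$. Proposition 1(a) gives $\omega_K(P)=\widetilde O(\sqrt{m/N})$.

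Now consider VI-LCB-Game. All cells of the initial state have the same variance. Up to lower-order terms, its Bernstein penalty is some $\beta\gtrsim1/\sqrt{n_0}$ on the left columns and $\beta/2$ on the right. Its penalty constant is required to be sufficiently large. We may therefore assume that, with high probability, all other errors total at most $\beta/100$ in each entry.

The strategy with weights $1/m+\beta/2$ on the left and $1/m-\beta/2$ on the right has pessimistic value at least $\frac14+\frac1{2m}-0.76\beta$. The output must do as well, so $\widehat\mu_b/2\ge\frac1{2m}+0.23\beta$ for every left index $b$. Some right index then has $\widehat\mu_b/2\le\frac1{2m}-0.23\beta$. Playing that column shows that the duality gap is at least $0.23\beta\gtrsim m/\sqrt N$. ∎
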